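\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\hfill{$\blacksquare$}}
\newcommand{\av}[1]{\langle #1\rangle_T}

\begin{document}
\title{Vaccination waves and the least prevalence stable against static mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the SIS vaccination game of Singh, Agarwal, Shubham and Kavitha, the responses that drive an endemic infected fraction to zero are not stable against static mutations. We ask how small a stable response can make this fraction, when the system need not converge and costs are compared on time average. Assuming that the vaccine supply suffices for herd immunity, we prove an explicit lower bound on the average infected fraction. It holds almost surely on survival of the disease, with or without excess deaths, for every response that does as well as never vaccinating. As the cost of infection tends to infinity, the bound is sharp, constant included. It is approached in large populations by two-threshold responses, which vaccinate in recurring waves and strictly beat every static mutant. No convergent response approaches it. For a fixed large infection cost and no excess deaths, the least stable prevalence has the order of the birth rate as that rate tends to zero, while prevalence at stable limit states stays bounded away from zero.
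\end{abstract}

\section{Introduction}
Voluntary vaccination weakens its own motive: as a disease becomes rare, the vaccine stops being worth its cost. This obstacle to eradication is classical \cite{GP,BE}. Singh, Agarwal, Shubham and Kavitha \cite{SASK} study it in a growing stochastic SIS population whose members react to the infected and vaccinated fractions. They call a response evolutionary stable against static mutations (ESS-AS) if it resists mutants who vaccinate with a fixed probability. Within three families of responses, they find that no eradicating limit of an endemic disease is stable, and that abundant vaccines can raise the stable infected fraction.

Their test is applied at the limit state, where a dynamic response acts just like a static one. Away from a limit state, a dynamic response can do something that no static mutant can: it can vaccinate at the times when infection is common. We determine how much this is worth. We keep the dynamics, the costs and the mutants of \cite{SASK}, and compare costs on time average. For an endemic disease and a supply that suffices for herd immunity, we obtain three results.

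First, \textit{a response that does as well as never vaccinating has average prevalence at least an explicit constant $\theta_*$}, almost surely on survival of the disease (Theorem \ref{thm:lower}). The response may depend on the whole history, and the initial population may have any size.

Second, \textit{this bound is asymptotically exact when the cost of infection tends to infinity} (Theorem \ref{thm:sharp}). In large populations it is approached by responses that produce recurring waves and strictly beat all static mutants. In this limit the waves improve on every stable limit state, by a factor that can be arbitrarily large (Corollary \ref{cor:gain}).

Third, with a fixed large infection cost, no excess deaths and a small birth rate $b$, \textit{stable waves have prevalence of order $b$, while stable limit states have prevalence of order one} (Theorem \ref{thm:fixed}). In these waves nobody vaccinates against their own interest.

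Other ways of lowering prevalence change the incentives or the standard of rationality. In the sequel \cite{SK}, influencers create a cost of missing the vaccine, which makes eradication stable; the test is again applied at limit states. Modified imitation \cite{XGJ} and noisy learning \cite{MPE} can also improve on rational play. Oscillating vaccine uptake is well known \cite{Bauch,RBG}, as is pulse vaccination by a planner \cite{Agur}. Comparing a time average with the best fixed action is Hannan's criterion \cite{Hannan}, and Kleinberg et al.\ \cite{KLPT} showed in a finite game that learning cycles can be far better than Nash equilibria. Our waves exhibit the same phenomenon. We know of no earlier determination of the least prevalence that this criterion allows in a vaccination game.

\section{Problem description and background}
We use the model of \cite{SASK}. There are $S(t)$ susceptible, $I(t)$ infected and $V(t)$ vaccinated individuals, with total $N(t)$. Their proportions are $\phi=S/N$, $\theta=I/N$ and $\psi=V/N$, so $(\theta,\psi)$ lies in $\Delta:=\{\theta,\psi\ge0,\ \theta+\psi\le1\}$.

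Infections occur at rate $\lambda SI/N$, and recoveries, which restore susceptibility, at rate $rI$. Susceptibles are born at rate $bN$. Every individual dies at rate $d$, and the infected at an additional rate $d_e$. Each susceptible is offered the vaccine at rate $\nu$ and accepts with probability $q$. We assume throughout that $r,\nu>0$, $d,d_e\ge0$, $b>d+d_e$, and that the disease is endemic:
\[
\rho:=\lambda/\gamma>1,\qquad\text{where }\gamma:=r+b+d_e.
\]
The disease \textit{survives} if $I(t)>0$ for all $t$. Put
\[
\psi_c:=1-\frac1\rho,\qquad a:=\nu+b,\qquad \psi_e:=\frac{\nu}{a},\qquad \nu_0:=b(\rho-1).
\]
Here $\psi_c$ is the herd immunity level, and $\psi_e$ is the disease-free coverage when every offer is accepted. Our main results concern sufficient supply:

\medskip
\noindent\textbf{A.} $\nu>\nu_0$, or equivalently $\psi_e>\psi_c$.

\subsection{Responses towards vaccination}
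A \textit{response} is any predictable process $q(t)\in[0,1]$. The lower bounds allow all of these. The examples depend only on the current proportions.

\medskip\noindent
\textbf{Two-threshold agents:} For $\Gamma\in(0,1/2)$ and $L>0$, let
\begin{equation}\label{eq:q}
q_{\Gamma,L}(\theta,\psi):=
\begin{cases}
1&\text{if }\theta>\Gamma,\text{ or if }\theta>\Gamma e^{-L}\text{ and }\psi>\psi_c,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
This modifies the single-threshold vigilant agents of \cite{SASK}. The agents wait for a sizeable outbreak, but once the crowd is vaccinated, much less infection is enough to persuade them.

\subsection{Evolutionary behaviour without convergence}
In \cite{SASK}, the anticipated cost of accepting an offer with probability $p$ is $p\,h(\theta,\psi)$ plus a term that does not involve $p$, where
\[
h(\theta,\psi):=c_v(\psi)-\frac{\lambda\theta}{\lambda\theta+\nu}\,(c_{I_1}+c_{I_2}d_e\theta),
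\qquad
c_v(\psi):=c_{v_1}+\min\Big\{\bar c_{v_2},\frac{c_{v_2}}{\psi}\Big\}.
\]
We take $c_{v_1},c_{v_2},c_{I_1}>0$ and $\bar c_{v_2},c_{I_2}\ge0$. Thus $c_v$ is positive, non-increasing and Lipschitz on $[0,1]$. Write $\bar c_I:=c_{I_1}+c_{I_2}d_e$ and $c_e:=c_v(\psi_e)$.

Let $\av{f}:=T^{-1}\int_0^Tf\,dt$. Decisions occur at rate $\nu\phi$ per capita. So the average per-capita advantage of the response $q$ over the static policy $p\in[0,1]$ is
\begin{equation}\label{eq:D}
D_T(p):=\av{\nu\phi\,(p-q)\,h}=(1-p)D_T(0)+pD_T(1).
\end{equation}
If the proportions converge to a continuity point of $q$, then $D_T(p)$ converges to the value of $\nu\phi(p-q)h$ there. The ESS-AS test asks that this be positive for $p\neq q$, and that this best response persist under small mutations. Hence \eqref{eq:D} extends the comparison made in \cite{SASK}. We prove lower bounds under a weak form of the test and construct examples under a strong form.

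\begin{definition}{\bf[Weak stability]}
A sample path is weakly stable if the disease survives and $\liminf_{T}D_T(0)\ge0$.
\end{definition}

In particular, a surviving path that converges to the limit state of an ESS-AS of \cite{SASK} is weakly stable. As in that paper, a fraction $\epsilon$ of mutants with policy $p$ changes the acceptance probability in the dynamics to $(1-\epsilon)q+\epsilon p$. In \eqref{eq:D}, $q$ remains the response of the residents.

\begin{definition}{\bf[Strict stability]}\label{def:strict}
Let $Z\subset\Delta$ have non-empty interior. A response $q(\theta,\psi)$ is strictly stable from $Z$, with prevalence at most $\vartheta$, if there is $\bar\epsilon>0$ with the following property. For each $\epsilon\in[0,\bar\epsilon]$ and each mutant policy $p\in[0,1]$, the probability that the disease survives and
\[
\liminf_T\min_{p'\in[0,1]}D_T(p')>0,\qquad \limsup_T\av{\theta}\le\vartheta
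\]
tends to one as $N(0)\to\infty$, uniformly over initial proportions in $Z$. The least stable prevalence $\Theta$ is the infimum of such $\vartheta$ over all $q$ and $Z$.
\end{definition}

\section{Dynamics and time averages}
Up to an error $O(1/N)$, the drift of $(\theta,\psi)$ is $F=(F^\theta,F^\psi)$, where
\begin{equation}\label{eq:F}
F^\theta=\theta(\lambda\phi-\gamma+d_e\theta),\qquad
F^\psi=\nu q\phi-(b-d_e\theta)\psi .
\end{equation}
This is the vector field of \cite{SASK}, written in calendar time. The next two lemmas hold for every response and every initial state (proofs in Appendix A). The terms $o(1)$ refer to $T\to\infty$.

\begin{lemma}\label{lem:avg}
Let $f$ have a Lipschitz gradient on $\Delta$. Almost surely on survival, $I(t)\to\infty$, $\av{\nabla f\cdot F}\to0$, and
\begin{equation}\label{eq:log}
\av{\lambda\phi-\gamma+d_e\theta}=\frac1T\log\frac{I(T)+1}{N(T)+1}+o(1).
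\end{equation}
\end{lemma}

\begin{lemma}\label{lem:bal}
Almost surely on survival:
\begin{enumerate}
\item[(i)] $\av{\psi}\ge\psi_c-\av{\theta}-o(1)$;
\item[(ii)] $\av{\nu q\phi}=\av{(b-d_e\theta)\psi}+o(1)$;
\item[(iii)] $\av{(\psi-\psi_e)^+}\to0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Remark:} These balances settle the case of scarce supply, $\nu<\nu_0$, when $d_e=0$. They give $\av\phi\le1/\rho+o(1)$ and $b\av\psi\le\nu\av\phi+o(1)$. Hence on survival every response has $\liminf_T\av\theta\ge1-1/\rho-\nu/(b\rho)$. This is the prevalence at the vaccinating ESS-AS of \cite[Theorem 5]{SASK}, which therefore cannot be improved.

\section{Lower bounds on the infected fraction}
By Lemma \ref{lem:bal}, a low prevalence requires about $b\psi_c$ vaccinations per capita and unit time, each costing at least about $c_e$. Their anticipated benefit is large only if they are made while $\theta$ is large. But vaccination ends the very outbreak that rewards it. We now measure this limitation.

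Assume \textbf{A}, and define $m(t):=(1-e^{-at})/a$ and
\[
\xi(t,s):=\exp\big(-\lambda(\psi_e-\psi_c)t+\lambda(\psi_e-s)m(t)\big),\qquad
J(s):=\int_0^\infty\xi(t,s)\,dt .
\]
The function $\xi(\cdot,s)$ is the relative size of a small outbreak, when the coverage starts at $s$ and every offer is accepted. Put
\begin{equation}\label{eq:const}
w:=\frac1{1+\lambda\psi_cJ(0)},\qquad G:=\frac1\rho-w,\qquad K:=\frac{b\,\psi_c\,c_e}{\lambda G}.
\end{equation}
The proofs for this section are in Appendix B.

\begin{lemma}{\bf[Timing inequality]}\label{lem:key}
Assume \textbf{A}.
\begin{enumerate}
\item[(i)] For every response, almost surely on survival, $\av{q\phi\theta}\le G\av\theta+o(1)$.
\item[(ii)] $\nu w<a(\psi_e-\psi_c)$, or equivalently $\nu G>b\psi_c$.
\item[(iii)] $w\le\exp(-\lambda\psi_c^2/(2\nu))$.
\end{enumerate}
\end{lemma}

\begin{theorem}{\bf[All responses]}\label{thm:lower}
Assume \textbf{A}. For every response and every initial state, almost surely on survival,
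\begin{equation}\label{eq:trade}
\liminf_T\Big\{\big(\lambda G\bar c_I+(b+d_e)c_e\big)\av\theta-D_T(0)\Big\}\ \ge\ b\,\psi_c\,c_e .
\end{equation}
Consequently, almost every weakly stable path satisfies
\[
\liminf_T\av\theta\ \ge\ \theta_*:=\frac{b\,\psi_c\,c_e}{\lambda G\bar c_I+(b+d_e)c_e},
\]
and $\Theta\ge\theta_*$. \eop
\end{theorem}

Convergent paths obey a different bound. It is the usual indifference condition, and it also covers mixed equilibria, which the ESS-AS test excludes.

\begin{proposition}{\bf[Convergent paths]}\label{prop:eq}
For every response, almost every weakly stable path on which $(\theta,\psi)$ converges satisfies
\[
\lim_t\theta(t)\ \ge\ \theta_{\rm eq}:=\min\Big\{\psi_c,\ \frac{\nu\,c_v(\psi_c)}{\lambda\bar c_I}\Big\}.
\]
\end{proposition}

\section{Stable vaccination waves}
The responses \eqref{eq:q} show that Theorem \ref{thm:lower} is sharp (proofs in Appendix C). We first consider an infection that is much costlier than the vaccine.

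\begin{theorem}{\bf[Sharp constant]}\label{thm:sharp}
Assume \textbf{A}, and fix all parameters except $c_{I_1}$. For each $K'>K$ there are $L,\alpha>0$ such that the following holds for all large $c_{I_1}$. With $\Gamma=\alpha/c_{I_1}$, the response $q_{\Gamma,L}$ is strictly stable from $\{\theta\ge2\Gamma\}$, with prevalence at most $K'/c_{I_1}$. Hence
\[
\lim_{c_{I_1}\to\infty}c_{I_1}\Theta=\lim_{c_{I_1}\to\infty}c_{I_1}\theta_*=K .
\]
\end{theorem}

Each wave has two phases. Vaccination starts during an outbreak, at nearly zero coverage, and continues long after the outbreak has passed. Then it stops, births dilute the coverage, and the infection returns. The first vaccinations of a wave bring a large benefit, which pays for the later ones. A static mutant who rarely vaccinates misses that benefit, and one who often vaccinates wastes vaccines between the outbreaks.

Since $c_{I_1}\theta_{\rm eq}\to\nu c_v(\psi_c)/\lambda$ and $\nu_0=b\rho\psi_c$, Theorem \ref{thm:sharp} and Lemma \ref{lem:key} give the following comparison.

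\begin{corollary}{\bf[Gain over limit states]}\label{cor:gain}
Assume \textbf{A}. As $c_{I_1}\to\infty$,
\[
\frac{\theta_{\rm eq}}{\Theta}\ \to\ \Lambda:=\frac{\nu G}{b\psi_c}\cdot\frac{c_v(\psi_c)}{c_v(\psi_e)}>1,
\qquad\text{and}\qquad
\Lambda\ge\frac{\nu}{\nu_0}\Big(1-\rho\,e^{-\lambda\psi_c^2/(2\nu)}\Big).
\]
\end{corollary}

For example, $\rho=3$ and the yearly rates $\lambda=156$, $b=0.02$, $\nu=4$ give $\Lambda>99$. In Corollary \ref{cor:gain} both prevalences tend to zero. The next result keeps the costs fixed, and then only the waves become nearly free of disease.

\begin{theorem}{\bf[Fixed costs]}\label{thm:fixed}
Let $d_e=0$. Fix $\lambda$, $\rho>1$, $\nu$ and the vaccine costs, and let $b$ vary, with $r=\lambda/\rho-b$ and $0\le d<b$. There are constants $\Gamma,L,c^*,C$ such that, for each fixed $c_{I_1}\ge c^*$ and all sufficiently small $b$:
\begin{enumerate}
\item[(i)] $q_{\Gamma,L}$ is strictly stable from $\{\theta\ge2\Gamma\}$, with prevalence at most $Cb$;
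\item[(ii)] $q_{\Gamma,L}$ vaccinates only at states where $h<0$.
\end{enumerate}
Consequently,
\[
\frac{b\,\psi_c\,c_{v_1}}{\lambda c_{I_1}+b\,c_v(0)}\le\Theta\le Cb,
\]
whereas $\theta_{\rm eq}>0$ does not depend on $b$. \eop
\end{theorem}

\noindent\textbf{Key observations:}

\noindent$\bullet$ When $d_e=0$, \textbf{A} holds and $h(\psi_c,0)<0$, none of the three families in \cite{SASK} contains an ESS-AS \cite[Theorem 5]{SASK}. Theorem \ref{thm:fixed}, and Theorem \ref{thm:sharp} for $d_e=0$, provide strictly stable responses inside this region.

\noindent$\bullet$ \textit{Waves can remove almost all of the penalty for abundance.} Compare the coefficients of $1/c_{I_1}$. For limit states the lower bound $\nu c_v(\psi_c)/\lambda$ is proportional to the supply, and it equals $b\psi_cc_v(\psi_c)/\gamma$ at $\nu=\nu_0$. For waves the coefficient is
\[
K=\frac{b\,\psi_c\,c_v(\psi_e)}{\gamma\,(1-\rho w)},
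\]
and $w$ is exponentially small in $\lambda/\nu$.

\noindent$\bullet$ \textit{With hesitancy, the effect of abundance can be reversed.} Fix $b$, $\rho$ and two supplies above $\nu_0$, such that $c_v(\psi_e)$ is strictly smaller at the larger one. By Lemma \ref{lem:key}(iii), the larger supply has the smaller $K$ once $\lambda$ is large. It then has the smaller $\Theta$ for all large $c_{I_1}$.

\section{Conclusions}
Stability against static mutations forces a positive average prevalence on a surviving endemic disease. With sufficient supply and a costly infection, limit states overestimate this floor, by a factor that can be arbitrarily large. To first order in $1/c_{I_1}$ the floor is $K/c_{I_1}$, and two thresholds suffice to approach it.

These conclusions use the per-capita time average \eqref{eq:D} and static mutants. We do not claim stability against mutants who also observe the state. The waves pass through deep troughs, so the population size needed in Definition \ref{def:strict} can be very large. In a smaller population the disease may die out in a trough, and the lower bounds say nothing about such paths. The exact value of $\Theta$ at finite costs remains open.

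\section*{Appendix A: Averaging related proofs}
\noindent\textbf{Proof of Lemma \ref{lem:avg}:}
The total jump rate is $O(N)$ and $N$ is dominated by a Yule process, so there is no explosion. While $I>0$, it changes at rate at least $r$, and each change is downward with conditional probability at least $r/(r+\lambda)$. So whenever $I(t)\le k$, the conditional probability of extinction is at least $(r/(r+\lambda))^k$. By L\'evy's zero-one law, $I(t)\to\infty$ almost surely on survival, and hence $N(t)\to\infty$.

The jumps of $z=(\theta,\psi)$ have size $O(1/N)$. Summing over the transitions and using Taylor's formula gives, while $N>0$,
\begin{equation}\label{eq:dynkin}
f(z(T))=f(z(0))+\int_0^T\big(\nabla f\cdot F+O(1/N)\big)\,dt+\mathcal M_T .
\end{equation}
Here $\mathcal M$ is a martingale whose predictable variation grows at rate $O(1/N)$. This rate is bounded, so $\mathcal M_T/T\to0$ almost surely. Dividing by $T$ gives $\av{\nabla f\cdot F}\to0$.

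For $I\ge1$, the drifts of $\log(I+1)$ and $\log(N+1)$ are
\[
\lambda\phi-r-d-d_e+O(1/I)\qquad\text{and}\qquad b-d-d_e\theta+O(1/N).
\]
Their martingale parts also have bounded variation rates. Subtracting and dividing by $T$ gives \eqref{eq:log}. \eop

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:bal}:}
The logarithm in \eqref{eq:log} is non-positive, and $\lambda\phi-\gamma=\lambda(\psi_c-\theta-\psi)$. This gives (i). Part (ii) is Lemma \ref{lem:avg} with $f=\psi$.

For (iii), let $\chi=(\psi-\psi_e)^+$. We have $d_e\le b$ and $\phi\le(1-\theta)(1-\psi)$. Where $\chi>0$ we also have $1-\theta\ge\psi_e$, so there
\[
F^\psi\le(1-\theta)\big(\nu(1-\psi)-b\psi\big)=-a(1-\theta)\chi\le-\nu\chi .
\]
Lemma \ref{lem:avg} with $f=\chi^2/2$ gives $\av{\chi^2}\to0$, and hence $\av\chi\to0$. \eop

\section*{Appendix B: Lower bound related proofs}
We bound a time average by adding the derivative of an auxiliary function. This method is standard (see, e.g., \cite{TGD}); the work lies in finding the function that gives the best constant.

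\medskip
\noindent\textbf{Proof of Lemma \ref{lem:key}:}
Under \textbf{A}, $\xi$ decays exponentially in $t$, uniformly in $s\in[0,1]$. Since $\partial_s\xi=-\lambda m\xi$, the function $J$ is smooth, positive, decreasing and strictly convex. Using $m'=1-am$, we find
\[
\partial_t\xi=\lambda(\psi_c-s)\xi+a(\psi_e-s)\,\partial_s\xi .
\]
Integrate over $t\ge0$, and put $W:=wJ$. Then
\begin{equation}\label{eq:W}
\lambda(\psi_c-s)W(s)+a(\psi_e-s)W'(s)=-w .
\end{equation}
Define
\[
A:=1+\nu W',\qquad B:=\lambda W+\nu W'.
\]
At $s=0$, equations \eqref{eq:W} and \eqref{eq:const} give $\nu W'(0)=-1$. So $A(0)=0$, and $A>0$ on $(0,1]$ by strict convexity. Also $B=w\lambda\int_0^\infty(1-\nu m)\xi\,dt\ge0$, because $\nu m\le\nu/a<1$.

(i) Take
\[
f(\theta,\psi):=\theta\,\big(W(\psi)-1/\lambda\big).
\]
The drift \eqref{eq:F} can be written as
\begin{align*}
F^\theta&=\theta\big[\lambda(\psi_c-\psi)-\lambda\theta+d_e\theta\big]
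=\theta\big[\lambda(\phi-1/\rho)+d_e\theta\big],\\
F^\psi&=a(\psi_e-\psi)-\nu\theta-\nu(1-q)\phi+d_e\theta\psi .
\end{align*}
Multiply the first form of $F^\theta$ by $W$, the second by $-1/\lambda$, and $F^\psi$ by $\theta W'$. Adding these and using \eqref{eq:W} gives the identity
\[
\nabla f\cdot F=\theta\,(G-q\phi)-\theta\phi(1-q)A
-\theta^2\Big[B-d_e\big(W-1/\lambda+\psi W'\big)\Big].
\]
Now $W-1/\lambda=(B-A)/\lambda\le B/\lambda$, while $W'<0$ and $d_e<\lambda$. So the last bracket is non-negative, and $\nabla f\cdot F\le\theta(G-q\phi)$ on $\Delta$ for every $q\in[0,1]$. Lemma \ref{lem:avg} proves (i).

(ii) At $s=\psi_c$, \eqref{eq:W} gives $W'(\psi_c)=-w/(a(\psi_e-\psi_c))$. Thus $A(\psi_c)>0$ is the first inequality. The second is equivalent to it, since $a(\psi_e-\psi_c)=\nu/\rho-b\psi_c$.

(iii) We have $\partial_t\log\xi(t,0)=\lambda\psi_c-\lambda\nu m(t)\ge\lambda(\psi_c-\nu t)$. Therefore
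\[
\lambda\psi_cJ(0)\ge\int_0^{\psi_c/\nu}\lambda(\psi_c-\nu t)\,e^{\lambda\psi_ct-\lambda\nu t^2/2}\,dt
=e^{\lambda\psi_c^2/(2\nu)}-1 .
\]
\eop

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
Since $c_v$ is non-increasing and Lipschitz, $c_v(\psi)\ge c_e-O((\psi-\psi_e)^+)$. Parts (iii), (ii) and (i) of Lemma \ref{lem:bal}, in this order, give
\begin{align*}
\av{\nu q\phi\,c_v(\psi)}&\ge c_e\av{\nu q\phi}-o(1)
\ge c_e\big(b\av\psi-d_e\av\theta\big)-o(1)\\
&\ge c_e\big(b\psi_c-(b+d_e)\av\theta\big)-o(1).
\end{align*}
Also $h\ge c_v(\psi)-\lambda\bar c_I\theta/\nu$. By Lemma \ref{lem:key}(i),
\[
-D_T(0)=\av{\nu q\phi h}\ge c_e\big(b\psi_c-(b+d_e)\av\theta\big)-\lambda\bar c_IG\av\theta-o(1).
\]
This is \eqref{eq:trade}, and the bound for weakly stable paths follows. Taking $\epsilon=0$ in Definition \ref{def:strict} gives $\Theta\ge\theta_*$. \eop

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:eq}:}
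Let $(\hat\theta,\hat\psi)$ be the limit, and suppose that $\hat\theta<\psi_c$. By Lemma \ref{lem:bal}, $\hat\psi>0$ and $\av{\nu q\phi}$ has a positive limit. Weak stability then gives $h(\hat\theta,\hat\psi)\le0$, so $\hat\theta>0$. Now \eqref{eq:log} yields $\lambda(\psi_c-\hat\psi)=(\lambda-d_e)\hat\theta>0$. Hence $c_v(\psi_c)\le c_v(\hat\psi)\le\lambda\bar c_I\hat\theta/\nu$. \eop

\section*{Appendix C: Wave related proofs}
Put $x=\theta/\Gamma$ and $Q(x,\psi):=q_{\Gamma,L}(\Gamma x,\psi)$. The function $Q$ does not depend on $\Gamma$, and we regard it as defined on the whole strip $[0,\infty)\times[0,1]$. With acceptance probability $u$, the drift \eqref{eq:F} becomes
\begin{equation}\label{eq:S}
\begin{aligned}
\dot x&=x\big[\lambda(\psi_c-\psi)-(\lambda-d_e)\Gamma x\big],\\
\dot\psi&=\nu u(1-\psi-\Gamma x)-(b-d_e\Gamma x)\psi .
\end{aligned}
\end{equation}
This system also makes sense for $\Gamma=0$. By a \textit{solution} we mean an absolutely continuous path that satisfies \eqref{eq:S} for some measurable $u(t)\in[0,1]$, where $u=Q(x,\psi)$ at almost every time at which the path is at a continuity point of $Q$. Let $U':=[3/2,2]\times[0,1]$.

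The next lemma transfers estimates for single loops to the stochastic process with mutants. Its compactness argument is of the kind used for differential inclusions \cite{BHS}.

\begin{lemma}{\bf[Loops persist]}\label{lem:loops}
Assume \textbf{A}. Fix $L$, $\Gamma_0\ge0$, a compact set $U\subset(0,\infty)\times[0,1]$ and $0<T^-\le T^+$. Suppose that for each $z\in U\cup U'$ there is $T_z\in[T^-,T^+]$ with these properties:
\begin{itemize}
\item system \eqref{eq:S} with $\Gamma=\Gamma_0$ has exactly one solution from $z$ on $[0,T_z]$, called the loop from $z$;
\item this loop meets the discontinuities of $Q$ at finitely many times, and ends in the interior of $U$ relative to the strip.
\end{itemize}
Let $f(x,\psi,u)$ be continuous, with time average at most $\bar f$ along every loop from $U$. Then there is $X<\infty$, and for each $\zeta>0$ there is $\delta>0$, such that the following holds whenever $\Gamma\in(0,1/2)$, $|\Gamma-\Gamma_0|\le\delta$, $\epsilon\le\delta$ and $p\in[0,1]$. Under $(1-\epsilon)q_{\Gamma,L}+\epsilon p$, with probability tending to one as $N(0)\to\infty$, uniformly over $\theta(0)\ge2\Gamma$, the disease survives, $x(t)\le X$ for all large $t$, and
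\[
\limsup_T\av{f(x,\psi,Q(x,\psi))}\le\bar f+\zeta .
\]
\end{lemma}

\noindent\textbf{Proof:}
We take $\delta\le1/2$ so small that $(1-\delta)\nu>\nu_0$, and reduce it further in Step 2.

\smallskip\noindent\textit{Step 1: the total noise is small.}
Write $(\theta,\psi)(t)=(\theta,\psi)(0)+\int_0^tF\,ds+\mathcal E(t)$. We claim that $\sup_{t\ge0}|\mathcal E(t)|\to0$ in probability as $N(0)\to\infty$, uniformly over responses and initial proportions.

Let $g=b-d-d_e>0$, and let $\tau$ be the first time that $N\le\sqrt{N(0)}$. For large $N$, the drift of $1/N$ is at most
\[
-\frac b{N+1}+\frac{d+d_e}{N-1}\le-\frac g{2N}.
\]
For large $N(0)$, optional stopping therefore gives
\[
P(\tau<\infty)\le N(0)^{-1/2},\qquad E\int_0^\tau\frac{dt}{N}\le\frac2{gN(0)} .
\]
Apply \eqref{eq:dynkin} to the two coordinates. The claim follows from Markov's inequality for the drift error and Doob's inequality for the stopped martingale.

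\smallskip\noindent\textit{Step 2: one perturbed loop.}
Call a c\`adl\`ag path $(x,\psi)$ on $[0,T^+]$ a $\delta$-path if it lies in the strip and satisfies the integral form of \eqref{eq:S} with uniform error at most $\delta$. Here we allow any $\Gamma>0$ with $|\Gamma-\Gamma_0|\le\delta$, and any measurable $u\in[0,1]$ with $|u-Q(x,\psi)|\le\delta$. The drift of $x$ is at most $\lambda x$. By Gronwall's inequality, $\delta$-paths from $U\cup U'$ satisfy $x\le X$, for a constant $X$ independent of $\delta$.

For small $\delta$, each $\delta$-path from $U$ has the following property. There is $z\in U$ such that the path has $x>0$ on $[0,T_z]$, lies in $U$ at time $T_z$, and has an average of $f(x,\psi,Q)$ over $[0,T_z]$ within $\zeta$ of that of the loop from $z$. The same holds for $\delta$-paths from $U'$, with $z\in U'$.

Suppose not, and take counterexamples $(x_n,\psi_n,u_n)$ with $\delta_n\to0$, all starting in $U$ or all in $U'$. They are within $\delta_n$ of uniformly Lipschitz paths. Along a subsequence they converge uniformly, and $u_n$ converges weakly in $L^2$ to some $u$. Since \eqref{eq:S} is affine in $u$, the limit satisfies it with $\Gamma=\Gamma_0$. Whenever the limit path is at a continuity point of $Q$, both $u_n$ and $Q(x_n,\psi_n)$ converge to the value of $Q$ there. So the limit is a solution, and on $[0,T_z]$ it is the loop from its initial point $z$. This loop has $x>0$ and ends in the interior of $U$. The averages of $f$ converge by bounded convergence. Thus the property holds for large $n$, a contradiction.

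\smallskip\noindent\textit{Step 3: entry.}
Let $\sigma$ be the first time that $\theta\le2\Gamma$. Before $\sigma$, offers are accepted with probability at least $1-\delta$. Almost surely on $\{\sigma=\infty\}$, equation \eqref{eq:log} and Lemma \ref{lem:bal}(ii) give
\[
\lambda\av\phi=\gamma-d_e\av\theta+o(1),\qquad b\av\psi\ge(1-\delta)\nu\av\phi-o(1).
\]
Since $\gamma-d_e\theta\ge\gamma(\phi+\psi)$, it follows that
\[
\lambda\av\phi\ge\gamma\big(1+(1-\delta)\nu/b\big)\av\phi-o(1).
\]
The coefficient on the right exceeds $\gamma(1+\nu_0/b)=\lambda$, so $\av\phi\to0$. This contradicts $\lambda\av\phi\ge r+b-o(1)$. Hence $\sigma<\infty$ almost surely.

\smallskip\noindent\textit{Step 4: iteration.}
By Step 1, the event $\sup_t|\mathcal E(t)|\le\delta\Gamma/2$ has probability tending to one. On this event the jumps of $x$ are at most $\delta$, so the process is in $U'$ at time $\sigma$. Moreover, every piece of the sample path of length $T^+$ is a $\delta$-path. Apply Step 2 repeatedly, starting at $\sigma$. After the first application, time is cut into intervals with lengths in $[T^-,T^+]$. On each of them $0<x\le X$, and the average of $f$ is at most $\bar f+\zeta$. As $f$ is bounded for $x\le X$, the lemma follows. \eop

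\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}:}
We use $\Gamma_0=0$, for which \eqref{eq:S} reads
\[
\dot x=\lambda x(\psi_c-\psi),\qquad \dot\psi=\nu u(1-\psi)-b\psi .
\]
Let $s_L:=e^{-bL/(\lambda\psi_c)}$, with $L$ so large that $2s_L<\psi_c$. Put $U:=[1-s_L,1+s_L]\times[0,2s_L]$.

\smallskip\noindent\textit{The loops.}
A solution from $U$ with $x<1$ has $u=0$ until it reaches $x=1$. This takes time $O(s_L)$, and contributes nothing to the limits below. Thereafter, and from all other points of $U\cup U'$, there are two phases.

The \textit{on-phase} starts at a point $(x_0,s)$ and has $u=1$, so
\[
\psi(t)=\psi_e+(s-\psi_e)e^{-at},\qquad x(t)=x_0\,\xi(t,s).
\]
Here $x$ increases while $\psi<\psi_c$. Afterwards $\psi$ stays above $\psi_c$, and $x$ decreases towards zero. So the path stays in the open set $\{Q=1\}$ until it reaches $x=e^{-L}$, at some coverage $s'>\psi_c$.

The \textit{off-phase} then has $u=0$. Restarting the clock,
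\[
\psi(t)=s'e^{-bt},\qquad \log x(t)=-L+\lambda\psi_ct-\lambda s'(1-e^{-bt})/b .
\]
Now $x$ decreases until $\psi=\psi_c$ and increases afterwards. So the path stays in the interior of $\{Q=0\}$ until $x=1$, where we end the loop. This phase lasts at least $L/(\lambda\psi_c)$, so it ends with $\psi\le s_L$, in the interior of $U$.

At each switch, $\dot x$ is non-zero and does not depend on $u$. So every solution crosses the discontinuity at once, and the loop is unique. The formulas show that the two phases last
\[
\frac{L}{\lambda(\psi_e-\psi_c)}+O(1)=\frac{\psi_c}{\psi_e}\,\ell+O(1)
\quad\text{and}\quad
\frac{L}{\lambda\psi_c}+O(1)=\Big(1-\frac{\psi_c}{\psi_e}\Big)\ell+O(1),
\]
where $\ell:=L\psi_e/(\lambda\psi_c(\psi_e-\psi_c))$. The errors are uniform in $L$ and $z$. Thus the hypotheses on loops in Lemma \ref{lem:loops} hold for large $L$.

\smallskip\noindent\textit{Loop integrals.}
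Let $L\to\infty$. All limits below are uniform over $z\in U$. Put $M:=J(0)+1/(\lambda\psi_c)$. By \eqref{eq:const},
\[
wM=\frac1{\lambda\psi_c},\qquad GM=\frac{J(0)}\rho-\frac1\lambda .
\]
In the on-phase, $(x_0,s)\to(1,0)$ and $(1-\psi)x=\dot x/\lambda+x/\rho$. Hence
\[
\int_{\rm on}x\,dt\to J(0),\qquad \int_{\rm on}(1-\psi)x\,dt\to GM .
\]
At time $t$ before the end of the off-phase, $x\le e^{\lambda/b}e^{-\lambda\psi_ct}$. For fixed $t$, the state there tends to $(e^{-\lambda\psi_ct},0)$. By dominated convergence,
\[
\int_{\rm off}x\,dt\to wM,\qquad \int_{\rm off}(1-\psi)x\,dt\to wM .
\]
In the two phases $\psi$ approaches $\psi_e$ and $0$ exponentially fast. Since $\nu(1-\psi_e)=b\psi_e$ and $\nu/\psi_e=a$,
\begin{align*}
\int_{\rm on}\nu(1-\psi)c_v(\psi)\,dt&=b\psi_cc_e\,\ell+O(1),\\
\int_{\rm off}\nu(1-\psi)c_v(\psi)\,dt&=a(\psi_e-\psi_c)c_v(0)\,\ell+O(1).
\end{align*}

\smallskip\noindent\textit{Choice of the thresholds.}
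Take $K_1\in(K,K')$, and set
\[
\alpha:=K_1\ell/M,\qquad h_0(x,\psi):=c_v(\psi)-\alpha\lambda x/\nu .
\]
As $L\to\infty$, the loop averages of the following three functions have the stated limits:
\begin{align}
\alpha x&:\quad K_1,\label{eq:f1}\\
-\nu(1-\psi)\,u\,h_0&:\quad \lambda GK_1-b\psi_cc_e=\lambda G(K_1-K)>0,\label{eq:f2}\\
\nu(1-\psi)(1-u)\,h_0&:\quad a(\psi_e-\psi_c)c_v(0)-\lambda wK_1 .\label{eq:f3}
\end{align}
By both forms of Lemma \ref{lem:key}(ii),
\[
\lambda wK=\frac{w\,b\psi_cc_e}{G}<\nu wc_e<a(\psi_e-\psi_c)c_v(0).
\]
So we can choose $K_1$ close enough to $K$ that the limit in \eqref{eq:f3} is positive.

Now fix $L$ so large that, with a positive margin uniform over $U$, the loop average in \eqref{eq:f1} is below $K'$ and those in \eqref{eq:f2}--\eqref{eq:f3} are positive. Apply Lemma \ref{lem:loops} to the first function and to the negatives of the other two, with $\zeta$ equal to half this margin.

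Finally let $\Gamma=\alpha/c_{I_1}$ and $c_{I_1}\to\infty$. Then $\Gamma\le\delta$ eventually, $c_{I_1}\theta=\alpha x$, and $\phi h\to(1-\psi)h_0$ uniformly on $\{x\le X\}$. For large $c_{I_1}$, the three conclusions of the lemma therefore give
\[
\limsup_T\av\theta\le K'/c_{I_1},\qquad\liminf_TD_T(0)>0,\qquad\liminf_TD_T(1)>0 .
\]
By \eqref{eq:D}, this is strict stability. The last assertion follows from Theorem \ref{thm:lower}, because $c_{I_1}\theta_*\to K$ and $K'>K$ was arbitrary. \eop

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:fixed}:}
Here $\psi_c$ does not depend on $b$, and for small $b$ we have $r>0$ and \textbf{A} holds. The function $H(\psi):=\psi-\psi_c\log\psi$ is strictly convex, has its minimum at $\psi_c$, and tends to infinity at zero. So we can choose
\[
0<s_0<s_1<\psi_c<s_2<s_3<1\qquad\text{with}\qquad H(s_0)=H(s_3).
\]
Put $U:=[1/2,2]\times[0,s_1]$ and $U_1:=([1,2]\times[0,s_1])\cup U'$. Fix $L$ with $1-e^{-\nu L/\lambda}>s_3$.

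\smallskip\noindent\textit{On-phase.}
First take $b=\Gamma=0$ and $u=1$ in \eqref{eq:S}, and start in $U_1$. Then $\psi(t)\ge1-e^{-\nu t}$. The coordinate $x$ increases while $\psi<\psi_c$, and afterwards decreases to zero. Since $\dot x\ge-\lambda x$, it needs time at least $L/\lambda$ to reach $e^{-L}$. So for $t>0$ the path stays in $\{Q=1\}$ until it crosses $x=e^{-L}$, with $\psi>s_3$ and $\dot x<0$.

The set $U_1$ is compact, and both this crossing and the departure from $x=1$ are transversal. By continuous dependence, the same description holds for all sufficiently small $b$ and $\Gamma$, with uniform bounds on $x$ and on the duration. Fix such a $\Gamma>0$, independent of $b$, with $2\Gamma<\min\{\psi_c-s_1,1-s_2\}$. Let
\[
\kappa:=\lambda\min\{\psi_c-s_1-\Gamma,\ s_2-\psi_c\}>0 .
\]
Then
\begin{equation}\label{eq:rates}
\dot x\le-\kappa x\ \text{ if }\psi\ge s_2,\qquad
\dot x\ge\kappa x\ \text{ if }\psi\le s_1\text{ and }x\le1 .
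\end{equation}
In particular, a solution from $U$ with $x<1$ reaches $U_1$ within time $(\log2)/\kappa$.

\smallskip\noindent\textit{Off-phase.}
This starts at $x=e^{-L}$ and $\psi>s_3$, and has $\dot\psi=-b\psi$. As $x$ decreases strictly while $\psi\ge\psi_c$, the path stays in the interior of $\{Q=0\}$ until $x=1$. Along it,
\[
\frac d{dt}\Big(\log x-\frac\lambda bH(\psi)\Big)=-\lambda\Gamma x\le0,
\]
and therefore
\begin{equation}\label{eq:H}
\log x\le-L+\frac\lambda b\big(H(\psi)-H(s_3)\big).
\end{equation}
By \eqref{eq:rates} and \eqref{eq:H}, we have $x\le e^{-L}$ as long as $\psi\ge s_0$. By \eqref{eq:rates}, $x$ then reaches $1$, at a point with $\psi<s_0$. We end the loop at this interior point of $U$. The switches are transversal, so the loop is unique. Its duration is at least $b^{-1}\log(s_3/s_0)$, and for each fixed $b$ it is bounded above uniformly in $z$. So Lemma \ref{lem:loops} applies with $\Gamma_0=\Gamma$.

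\smallskip\noindent\textit{Prevalence.}
By \eqref{eq:rates}, the parts of the off-phase with $\psi\ge s_2$ and with $\psi\le s_1$ each contribute at most $1/\kappa$ to $\int x\,dt$. The remaining part lasts $b^{-1}\log(s_2/s_1)$. On that part \eqref{eq:H} gives $x\le e^{-c/b}$, with $c>0$ independent of $b$. Hence $\int x\,dt\le C_1$ over a whole loop, with $C_1$ independent of $b$. So every loop average of $\theta=\Gamma x$ is at most $C_2b$, where $C_2:=\Gamma C_1/\log(s_3/s_0)$.

\smallskip\noindent\textit{Stability.}
Let $c^*:=(c_v(0)+1)\big(1+\nu e^L/(\lambda\Gamma)\big)$. For $c_{I_1}\ge c^*$ we have $h\le-1$ whenever $\theta\ge\Gamma e^{-L}$, which proves (ii).

Loops from $U$ start in $\Delta$, which is invariant under \eqref{eq:F}, so they have $\phi\ge0$. In the on-phase $\nu\phi\ge\dot\psi$. Thus, over such a loop,
\[
\int-\nu\phi\,u\,h\,dt\ \ge\ s_3-s_1>0 .
\]
Next use $h\ge c_{v_1}-\lambda c_{I_1}\theta/\nu$, and keep the positive term only on the part of the off-phase with $s_1\le\psi\le s_2$. This gives
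\[
\int\nu\phi(1-u)h\,dt\ \ge\ \frac{\nu c_{v_1}(1-s_2-\Gamma)}{b}\log\frac{s_2}{s_1}-\lambda c_{I_1}\Gamma C_1,
\]
which is positive for small $b$. For each such $b$, both loop averages are bounded below by a positive constant.

Apply Lemma \ref{lem:loops} to $\Gamma x$ and to the negatives of these two integrands, with $\zeta$ smaller than that constant and than $C_2b$. Together with \eqref{eq:D}, this proves (i) with $C=2C_2$. The lower bound on $\Theta$ follows from Theorem \ref{thm:lower}, since $G<1$ and $c_{v_1}\le c_e\le c_v(0)$. \eop

\end{document}
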